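\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\title{Factorization of Positive Probability Mass Functions into
Parity Check Interactions by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bayramo\u{g}lu and Y\i lmaz: the
Hilbert space of strictly positive joint probability mass functions
(PMFs) over a finite field is an orthogonal direct sum of subspaces of
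soft parity check interactions. Every such PMF therefore has a Tanner
graph and can be marginalized by an exact soft decoder of a dual Hamming
code. The proof consists of two translations. One yields an explicit
factorization and the other yields orthogonality. No dimension count,
characters, or incidence numbers are needed. We also treat PMFs with
zeros, for which the factorization can fail. If auxiliary variables range
over the same field, a Tanner graph with nonnegative factors always exists
when the field has at least three elements. Over $\GF(2)$ it exists
exactly when the support is an affine subspace.
\end{abstract}

\section{Introduction}

Detection and decoding both ask for the marginals of a joint PMF, and
message passing algorithms work from a factorization of that PMF
\cite{fgsp}. Bayramo\u{g}lu and Y\i lmaz \cite{source} showed that, for a
strictly positive PMF over a finite field, each factor can be taken to
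depend on a single linear combination of the variables. They call such
factors soft parity check interactions (SPCIs). Their main theorem
\cite[Theorem~4]{source} says that the subspaces of SPCIs decompose a
Hilbert space of PMFs orthogonally. After taking logarithms, this is also
the classical decomposition of the contrasts of a factorial experiment
into pencils, found in Bose \cite{bose}.

We know of three routes to the factorization. The route of \cite{source}
first obtains orthogonality by counting the solutions of two linear
equations. It then finds the dimension of each subspace, the number of
subspaces, and the dimension of the whole space, and compares them. The
second route expands $\log p$ in additive characters; see \cite{potts}
for a recent treatment over the integers modulo $q$. It needs the
characters of the field, Fourier inversion, and a regrouping of complex
terms into real ones. The third route applies to $\log p$ the inversion
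formula for the finite Radon transform \cite{bolker},
\cite[Theorem~2.2]{ds}. It needs the fact that the affine hyperplanes form
a block design, and it uses the numbers of hyperplanes through one point
and through two points.

The third route is the closest to ours, and we take from it the idea of
combining all hyperplanes through a point. Our change is to divide the
contribution of each hyperplane by that of a parallel one. Every other
point then occurs equally often in the numerator and the denominator, and
it cancels without our knowing how often it occurs. The factorization
becomes a single identity that requires no preliminary result.
Orthogonality follows from a second translation. The ingredients are
familiar: translation is the usual way to show that a character sum
vanishes, and differences of parallel hyperplanes are a discrete analogue
of filtered back-projection. Over $\GF(2)$ our identity is the
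Walsh--Hadamard inversion of $\log p$. The point is that this binary
argument works over every finite field, with no need for characters.

The statements in \cite{source} refer to all PMFs, but the inner product
there is defined only for strictly positive ones. The later thesis
\cite[Section~2.3]{thesis} makes this restriction explicit. We prove the
decomposition for the whole of this space, for every finite field and any
number of variables. We then determine separately what remains true when
zeros are allowed.

Section~\ref{sec:space} fixes the definitions. Section~\ref{sec:factor}
proves the main theorem, converts the factorization into a Tanner graph,
and treats zeros. Section~\ref{sec:umm} derives the consequence for
decoding.

\section{The Hilbert Space of Positive PMFs}\label{sec:space}

Let $\F=\GF(q)$ and $N\geq1$, and let $\V$ be the set of strictly positive
PMFs on $\F^N$. The symbol $\propto$ denotes equality up to a positive
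constant factor. As in \cite{source}, addition and multiplication by a
real scalar $\alpha$ are defined on $\V$ by
\[
  p\boxplus p'\propto p\,p',\qquad \alpha\boxdot p\propto p^{\alpha}.
\]
Write
\[
  \ell_p(\vx)=\log p(\vx)-q^{-N}\sum_{\vy\in\F^N}\log p(\vy)
\]
for the centered logarithm \cite{aitchison}. The inner product of
\cite{source} is
\begin{equation}
  \langle p,p'\rangle
  =q^{2N}\sum_{\vx\in\F^N}\ell_p(\vx)\,\ell_{p'}(\vx).
  \label{eq:inner}
\end{equation}
The map $p\mapsto\ell_p$ is a bijection onto the real functions on $\F^N$
with sum zero; its inverse exponentiates and normalizes. It turns
$\boxplus$ and $\boxdot$ into the ordinary operations, so $\V$ is a
Hilbert space.

\section{Factorization by Cancellation}\label{sec:factor}

For $\va\in\F^N$ and $t\in\F$, put
\[
  H_{\va}(t)=\{\vy\in\F^N:\va\cdot\vy=t\},
\]
where $\va\cdot\vy=\sum_{k}a_ky_k$. If $\va\neq\mathbf{0}$, these sets are
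parallel hyperplanes that partition $\F^N$.

\subsection{Soft Parity Check Factors}

\begin{definition}
Let $\va\in\F^N$ be nonzero. A PMF $p\in\V$ is an \textbf{SPCI} with
coefficient vector $\va$ if $p(\vx)$ depends only on $\va\cdot\vx$. The set
of these PMFs is denoted by $\V^{\va}$.
\end{definition}

Equivalently, $p(\vx)=q^{1-N}r(\va\cdot\vx)$ for a positive PMF $r$ on
$\F$, which is the form used in \cite{source}. Products, powers, and
constant multiples of functions of $\va\cdot\vx$ are again such functions.
Hence $\V^{\va}$ is a subspace of $\V$.

The first translation gives the factorization.

\begin{theorem}\label{thm:identity}
For $p\in\V$, let $P_{\va}(t)=\prod_{\vy\in H_{\va}(t)}p(\vy)$, an empty
product being $1$. Then, for every $\vx\in\F^N$,
\begin{equation}
  p(\vx)^{q^N}=\prod_{\va\in\F^N}
  \frac{P_{\va}(\va\cdot\vx)}{P_{\va}(\va\cdot\vx+1)}.
  \label{eq:identity}
\end{equation}
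\end{theorem}

\begin{proof}
Fix $\vy$ and put $\vz=\vy-\vx$. The factor $p(\vy)$ occurs in the
numerator once for each $\va$ with $\va\cdot\vz=0$, and in the denominator
once for each $\va$ with $\va\cdot\vz=1$. If $\vy\neq\vx$, choose $\vv$
with $\vv\cdot\vz=1$. The translation $\va\mapsto\va+\vv$ is a bijection
from the first set of vectors to the second, so $p(\vy)$ cancels. If
$\vy=\vx$, the first set is $\F^N$ and the second is empty.
\end{proof}

The second translation gives orthogonality.

\begin{theorem}\label{thm:orth}
If $\va,\vb\in\F^N$ are linearly independent, then $\V^{\va}$ and
$\V^{\vb}$ are orthogonal.
\end{theorem}

\begin{proof}
Let $p\in\V^{\va}$ and $p'\in\V^{\vb}$. By independence there is a $\vv$
with $\va\cdot\vv=1$ and $\vb\cdot\vv=0$. The translation
$\vx\mapsto\vx+t\vv$ carries $H_{\va}(0)$ onto $H_{\va}(t)$ and leaves
$\ell_{p'}$ unchanged. Thus $\ell_{p'}$ has the same sum on every
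$H_{\va}(t)$. Its total sum is zero, so
\begin{equation}
  \sum_{\vx\in H_{\va}(t)}\ell_{p'}(\vx)=0
  \qquad\text{for all }t\in\F.
  \label{eq:zero}
\end{equation}
Since $\ell_p$ is constant on each $H_{\va}(t)$, the sum in
(\ref{eq:inner}) vanishes.
\end{proof}

Now choose vectors $\va_1,\ldots,\va_M$, one nonzero vector from each
one-dimensional subspace of $\F^N$. This is the same as choosing
$M=(q^N-1)/(q-1)$ nonzero, pairwise linearly independent
vectors.\footnote{The numerator of $M$ is misprinted as $q^{N-1}$ in
\cite[Theorem~4]{source}. The proof given there and Section~IV of that
paper use $q^N-1$.} The value of $M$ plays no part in the proof of the main
theorem.

\begin{theorem}[{\cite[Theorem~4]{source}}]\label{thm:main}
The space of strictly positive PMFs on $\F^N$ is the orthogonal direct sum
\[
  \V=\bigoplus_{i=1}^{M}\V^{\va_i}.
\]
\end{theorem}

\begin{proof}
Let $p\in\V$ and take $q^N$-th roots in (\ref{eq:identity}). The factor
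with $\va=\mathbf{0}$ is constant. Every other $\va$ is a multiple of
exactly one $\va_i$, and its factor is a positive function of
$\va_i\cdot\vx$. Multiplying the factors that belong to the same $i$ and
normalizing gives $p_i\in\V^{\va_i}$ with
$p=p_1\boxplus\cdots\boxplus p_M$. The sum of the subspaces is orthogonal,
and hence direct, by Theorem~\ref{thm:orth}.
\end{proof}

This completes the proof of the main theorem. Writing
$p_i(\vx)=q^{1-N}r_i(\va_i\cdot\vx)$, we see that every $p\in\V$ has a
factorization
\begin{equation}
  p(\vx)\propto\prod_{i=1}^{M}r_i(\va_i\cdot\vx)
  \label{eq:factor}
\end{equation}
with uniquely determined positive PMFs $r_i$ on $\F$, and that $p_i$ is
the orthogonal projection of $p$ onto $\V^{\va_i}$.

These projections can be computed without an orthonormal basis. Sum
$\ell_p=\sum_j\ell_{p_j}$ over $H_{\va_i}(t)$. The terms with $j\neq i$
vanish by (\ref{eq:zero}), and $\ell_{p_i}$ is constant on the $q^{N-1}$
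points of this hyperplane. Exponentiating gives
\begin{equation}
  r_i(t)\propto P_{\va_i}(t)^{1/q^{N-1}}.
  \label{eq:mean}
\end{equation}
Thus $r_i(t)$ is proportional to the geometric mean of $p$ on
$H_{\va_i}(t)$. Together, (\ref{eq:factor}) and (\ref{eq:mean}) recover
the Radon inversion formula for $\log p$.

\begin{ex}
The following PMF on $\GF(3)^2$ is taken from \cite{source}. Rows are
indexed by $x_1$ and columns by $x_2$.
\[
  p=\frac{1}{238}
  \begin{bmatrix}144&18&6\\3&18&36\\3&4&6\end{bmatrix}
\]
The products of the integer entries on the lines $x_1+x_2=0,1,2$ are
$20736$, $324$, and $324$. Their cube roots are in the ratio $4:1:1$. The
forms $x_1$, $x_2$, and $x_1+2x_2$ similarly give $6:3:1$, $1:1:1$, and
$6:1:3$. These are the factors reported in \cite[Example~2]{source}.
\end{ex}

\subsection{Hard Parity Check Factors}

Let $I(t)$ equal $1$ for $t=0$ and $0$ otherwise. A parity check factor is
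$I$ applied to a linear form over $\F$.

\begin{definition}
A \textbf{Tanner representation} of a PMF $p$ on $\F^N$ is an expression
$p(\vx)\propto\sum_{\vu}R(\vx,\vu)$, where $\vu$ is a finite list of
auxiliary variables over $\F$, and $R$ is a finite product of parity check
factors and nonnegative functions of one variable.
\end{definition}

From now on, take $\va_1,\ldots,\va_N$ to be the standard basis. For
$\vu=(u_{N+1},\ldots,u_M)$, set
\begin{equation}
  R(\vx,\vu)=\prod_{i\leq N}r_i(x_i)
  \prod_{i>N}r_i(u_i)\,I(\va_i\cdot\vx-u_i).
  \label{eq:tanner}
\end{equation}
In the sum over $\vu$, only the term with $u_i=\va_i\cdot\vx$ for all
$i>N$ survives, and it equals the product in (\ref{eq:factor}). Hence
every strictly positive PMF has a Tanner representation.

\subsection{PMFs with Zeros}

Positivity cannot be dropped from (\ref{eq:factor}), even if the $r_i$ are
allowed to vanish. A zero of $r_i$ makes the product vanish on a whole
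hyperplane. So for $N\geq2$, a PMF with exactly one zero has no such
factorization. A different Tanner graph may still represent it, and the
next theorem says when.

\begin{theorem}\label{thm:zeros}
Let $p$ be a PMF on $\F^N$, possibly with zeros. If $q\geq3$, then $p$ has
a Tanner representation. If $q=2$, then $p$ has a Tanner representation if
and only if its support is an affine subspace.
\end{theorem}

The first part uses the standard encoding of a choice by the position of a
step in a binary string (see, e.g., \cite{chancellor}). The binary
obstruction is the familiar closure of affine relations under conjunction
and projection \cite{schaefer}.

\begin{proof}
Let $q\geq3$. Fix $\theta\in\F\setminus\{0,1\}$ and list the points of
$\F^N$ as $\vy_1,\ldots,\vy_K$. Introduce auxiliary variables
$s_0,\ldots,s_K$ and $v_1,\ldots,v_K$. Use indicator functions of one
variable to require $s_0=0$, $s_K=1$, and $s_k\in\{0,1\}$ for all $k$.
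Impose the parity checks
\[
  v_k=s_{k-1}+\theta s_k,\qquad
  \vx=\sum_{k=1}^{K}(s_k-s_{k-1})\,\vy_k.
\]
Finally, attach to $v_k$ the factor that equals $0$ at $1$, equals
$p(\vy_k)$ at $\theta$, and equals $1$ elsewhere. Neither $0$ nor
$1+\theta$ lies in $\{1,\theta\}$, so the possibilities are
\[
  \begin{array}{c|cccc}
    (s_{k-1},s_k)&(0,0)&(0,1)&(1,1)&(1,0)\\ \hline
    v_k&0&\theta&1+\theta&1\\
    \text{factor}&1&p(\vy_k)&1&0
  \end{array}
\]
Only the $K$ strings $0\cdots01\cdots1$ can contribute. The string whose
first $1$ is $s_k$ determines all the $v_j$, forces $\vx=\vy_k$, and has
weight $p(\vy_k)$. The sum over the auxiliary variables is therefore
$p(\vx)$.

Let $q=2$, and suppose that $p$ has a Tanner representation. Every
nonempty subset of $\GF(2)$ is an affine subspace, so the support of $R$
is a nonempty intersection of affine subspaces. Since $R\geq0$, the support
of $p$ is the projection of this set, and it is affine.

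Conversely, let the support of $p$ be the solution set of finitely many
equations $\vb_j\cdot\vx=c_j$. Replace the zeros of $p$ by ones and
normalize. The resulting positive PMF has a representation
(\ref{eq:tanner}). Multiplying it by
$\prod_jI(\vb_j\cdot\vx-v_j)\,I(v_j-c_j)$, with new auxiliary variables
$v_j$, gives a representation of $p$.
\end{proof}

\begin{ex}
The uniform PMF on three points of $\GF(2)^2$ has no Tanner
representation over $\GF(2)$. Thus the claim in the abstract of
\cite{source} needs a restriction in the binary case.
\end{ex}

\section{Marginalization by a Soft Decoder}\label{sec:umm}

Let $N\geq2$. The matrix with columns $\va_1,\ldots,\va_M$ is, by
definition, a parity check matrix of the $q$-ary Hamming code. Its row
space
\[
  \mathcal{C}=\{(\va_1\cdot\vx,\ldots,\va_M\cdot\vx):\vx\in\F^N\}
\]
is the dual Hamming code. Given inputs $r_1,\ldots,r_M$, an exact soft
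decoder returns the symbol marginals of the PMF on $\mathcal{C}$
proportional to $\prod_ir_i(c_i)$. The first $N$ symbols of the codeword
of $\vx$ are $x_1,\ldots,x_N$. If $p$ is strictly positive and the inputs
are those of (\ref{eq:mean}), then (\ref{eq:factor}) shows that this
codeword has probability $p(\vx)$. The first $N$ outputs are therefore the
marginals of $p$. This is the universal marginalization machine of
\cite{source}.

One extra step lets the same decoder handle zeros, for every $q$. Apply it
to the positive PMF $(p+q^{-N})/2$. If its $k$-th output is $m_k$, where
$k\leq N$, then the $k$-th marginal of $p$ is $2m_k-1/q$. The code length
is exponential in $N$, so these statements make no claim of efficiency.

\section{Conclusion and Future Directions}

The factorization of a strictly positive PMF into SPCIs follows from the
cancellation in (\ref{eq:identity}), and the orthogonality of the factors
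follows from one further translation. For PMFs with zeros,
Theorem~\ref{thm:zeros} decides when a Tanner representation exists. Its
construction makes no attempt to save auxiliary variables, and it would be
useful to know how few suffice for a given support.

\end{document}
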